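# Failure of the long-step affine-scaling algorithm on network flow problems for every stepsize above two thirds

Claude

*Autonomous unpublished manuscript*

This paper determines the stepsizes for which the long-step primal affine-scaling method solves linear programs without nondegeneracy assumptions. For every $\lambda\in(\frac23,1)$ we construct a minimum-cost flow problem on a series-parallel network, depending on $\lambda$, on which the method converges to a nonoptimal vertex. This happens from the analytic center and from all nearby points. Combined with the convergence theorem of Tsuchiya and Muramatsu, the result shows that the threshold is exactly $\frac23$. The construction also covers every periodic sequence of stepsizes in $(0,1)$ with a term above $\frac23$. The failure persists under small perturbations of the costs and stepsizes, which yields a strictly convex quadratic counterexample for the long-step form of the interior ellipsoid algorithm.

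*Key words:* Affine-scaling methods, degeneracy, linear programming, network flows, quadratic programming.

## 1. Introduction

How long may an affine-scaling step be if convergence to an optimum is to be guaranteed on degenerate problems? The first answers concerned steps inside the ellipsoid of Dikin [3]. Tseng and Luo [11] treated linear programming (LP) with a very small radius that depends on the data, and Tsuchiya [12] obtained the radius $\frac18$. Sun [9] carried the ergodic argument of [11] over to the algorithm of Ye and Tse [15] for convex quadratic programming, and asked how such methods behave in special settings such as networks. Monteiro and Tsuchiya [6] later admitted every radius below one in the quadratic case.

Implementations take much longer steps. Following Vanderbei, Meketon and Freedman [14], they move a fixed fraction $\lambda$ of the way to the boundary. Tsuchiya and Muramatsu [13] proved that this method solves LP for $\lambda\le\frac23$. Hall and Vanderbei [4] showed that the *dual* estimates need not converge for larger $\lambda$, but this does not decide whether the primal limit is optimal. Saigal [8] proved that it is optimal up to $\lambda=2q/(3q-1)$, where $q$ is the number of its zero components. In the other direction, Mascarenhas [5] found an example with a nonoptimal limit for $\lambda=0.999$, and Terlaky and Tsuchiya [10] obtained examples for all $\lambda$ above about $0.91$. To our knowledge, the range between $\frac23$ and $0.91$ has remained open.

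We close this gap. For each $\lambda\in(\frac23,1)$ the method fails on a suitable network flow problem, from an open set of starting points that contains the analytic center. Inserting a fixed number of short steps between the long ones does not restore the guarantee. The networks are very large, and the result concerns worst-case behavior.

We consider the problem

$$\text{(LP)}\qquad \text{minimize}\quad c^{\mathrm T}x\qquad\text{subject to}\quad Ax=b,\quad x\ge0,$$

under the following assumptions:

1. The rows of $A$ are linearly independent.
2. There is a feasible point $x>0$.
3. An optimal solution exists, and $c^{\mathrm T}x$ is not constant on the feasible set.

The optimal value is denoted by $c^*$. We call (LP) a *network problem* if $A$ is the node–arc incidence matrix of a connected digraph with one row deleted. It is *series-parallel* if the underlying graph has no $K_4$ minor. The *analytic center* of a bounded feasible set is the maximizer of $\sum_j\log x_j$ on it. The symbol $\phi(u)$ stands for either $\max_ju_j$ or $\|u\|_\infty$. The first choice is the usual ratio test, and our examples work for both.

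**Algorithm 1.1.** Given a feasible $x^k>0$, a cost vector $g^k$ and a stepsize $\lambda_k\in(0,1)$, put $X_k=\operatorname{diag}(x^k)$ and compute

$$p^k=(AX_k^2A^{\mathrm T})^{-1}AX_k^2g^k,\qquad r^k=g^k-A^{\mathrm T}p^k,\qquad x^{k+1}=x^k-\lambda_k\frac{X_k^2r^k}{\phi(X_kr^k)}. \tag{1.1}$$

The method for (LP) has $g^k=c$. Other choices of $g^k$ will account for perturbations and for quadratic objectives. The direction $-X_k^2r^k$ is the solution of

$$\text{(SP)}\qquad \text{minimize}\quad (g^k)^{\mathrm T}w+\tfrac12\|X_k^{-1}w\|^2\qquad\text{subject to}\quad Aw=0.$$

Our starting point is the identity behind the ergodic arguments of [9, 11]. If $x_j^{k+1}=(1-u_j)x_j^k$, then

$$\frac1{x_j^{k+1}}-\frac1{x_j^k}=\frac{u_j}{x_j^k}+\frac{u_j^2}{x_j^{k+1}}. \tag{1.2}$$

The first term on the right is a multiple of $r_j^k$, with a positive factor independent of $j$. Its sum around a directed cycle of negative cost is therefore negative. Hence the flows on such a cycle can tend to zero only through the second term, which is the source of the error term in [9, (2.12)]. We make that term prevail by keeping the flows in permanent oscillation.

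The oscillation comes from the loss of stability at $\frac23$ that underlies [4] and the chaotic behavior studied by Castillo and Barnes [1]. As in [5, 10], we look for a periodic orbit of the iteration on a cone, taken modulo scale. The device of moving the analytic center by repeating distant constraints is due to Deza, Nematollahi, Peyghami and Terlaky [2]. The new ingredient is a network that converts an arbitrarily weak oscillation into prescribed periodic flows on other arcs. Some of these flows produce the second term of (1.2). The others take turns in the ratio test and stabilize the orbit.

The next section gives the construction. The main result is Theorem 3.

## 2. Construction and analysis of the counterexamples

Fix a sequence $\{\lambda_k\}\subset(0,1)$ of period $s\ge1$ with a term above $\frac23$. A constant stepsize is the case $s=1$. After renumbering, we may assume that $\lambda_0>\frac23$ and that the algorithm starts at some index $k_0$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme terms, and fix an integer $M\ge2$ with

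$$(1-\lambda_{\max})(1+\lambda_{\min})^{M-1}>1. \tag{2.1}$$

Let $i(k)\in\{1,\dots,M\}$ be congruent to $k$ modulo $M$. We define a weighted graph with a small parameter $\varepsilon$ and prove three theorems about it:

(Theorem 1) Modulo scale, the affine-scaling direction has an explicit limit as $\varepsilon\to0$.

(Theorem 2) For suitable weights, the limiting iteration has an attracting periodic orbit.

(Theorem 3) The orbit yields a network problem on which Algorithm 1.1 has a nonoptimal limit.

The graph $G$ depends on a positive integer $T$. A *pipe* is a directed chain that consists of one *main arc* followed by $2T$ *stages*. Each stage is a pair of parallel arcs, called *heavy* and *light*. Take nodes $o,o_0,\dots,o_M$ and join them as follows:

- for each $i=0,\dots,M$, a pipe $(i,+)$ from $o$ to $o_i$, a pipe $(i,-)$ from $o_i$ to $o$, and a *return arc*, with index $i$, from $o_i$ to $o$;
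- an *escape arc*, with index $E$, from $o$ to $o_0$;
- a loop at $o$, called the *clock*.

The weights and costs below involve parameters $\kappa_1,\dots,\kappa_{2T}\in(0,\frac14)$, $\alpha_{il}^\pm>0$ and $\varepsilon>0$.

| Arc $j$ | Weight $\omega_j$ | Cost $\bar c_j$ | Flow $z_j(y)$ |
|---|---|---|---|
| clock | $1$ | $1$ | $1$ |
| main arc of pipe $(i,\pm)$ | $1$ | $1$ | $1+\varepsilon t_i^\pm$ |
| heavy arc of its stage $l$ | $1$ | $1/\kappa_l$ | $\kappa_l(1+\delta_{il}^\pm)$ |
| light arc of its stage $l$ | $\varepsilon\alpha_{il}^\pm$ | $0$ | $1+\varepsilon t_i^\pm-\kappa_l(1+\delta_{il}^\pm)$ |
| return arc $i\ge1$ | $\varepsilon^3$ | $0$ | $\varepsilon t_i$ |
| return arc $0$ | $\varepsilon^3$ | $0$ | $\varepsilon t_0+\varepsilon^2\tau$ |
| escape arc | $\varepsilon^4$ | $0$ | $\varepsilon^2\tau$ |

Here $t_i^+=t_i+t_i^-$. The last column is an affine bijection from the vectors

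$$y=\big((\delta_{il}^\pm),\,(t_i),\,(t_i^-),\,\tau\big)$$

onto the circulations with unit flow on the clock. Let $Z$ be its linear part. Let $U$ be the open set on which all $|\delta_{il}^\pm|<\frac12$, all $t_i>0$, and $\tau>0$. On a compact subset of $U$ we have $z(y)>0$ for small $\varepsilon$.

At such a point $z=z(y)$, let $d$ be the circulation that minimizes

$$\sum_j\omega_j\Big(\bar c_jd_j+\frac{d_j^2}{2z_j^2}\Big), \tag{2.2}$$

and put $\sigma_j=-d_j/z_j$. For rational weights, this is (SP) on the graph in which each arc is subdivided into a number of arcs proportional to its weight. Define

$$\nu(\delta)=-\delta(1+\delta),\qquad R(\kappa,\delta)=\frac{1-\kappa(1+\delta)^2}{(1-\kappa(1+\delta))^2},$$

$$F_i^\pm=\sum_{l=1}^{2T}\alpha_{il}^\pm R(\kappa_l,\delta_{il}^\pm),\qquad F_i=F_i^+-F_i^-.$$

For a vector $v$ in the space of $y$, we write $v[\tau]$ for its $\tau$-component, and similarly for the other coordinates. We also put $v[t_i^+]=v[t_i]+v[t_i^-]$.

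**Theorem 1.** *There is a unique vector $v$ with $d=-z(y)+Zv$. For $0<\rho<1$ it satisfies*

$$z(y)+\rho d=(1-\rho)\,z(y+hv),\qquad h=\frac{\rho}{1-\rho}. \tag{2.3}$$

*As functions of $(y,\alpha,\varepsilon)$ with $y\in U$, the vectors $v$ and $\sigma$ extend continuously to $\varepsilon=0$. At $\varepsilon=0$,*

$$v[\delta_{il}^\pm]=\nu(\delta_{il}^\pm),\qquad v[t_i^\pm]=F_i^\pm-t_i^\pm,\qquad v[\tau]=\tau(1-\sigma_E), \tag{2.4}$$

$$\sigma_i=2-F_i/t_i\quad(i=0,\dots,M),\qquad \sigma_E=-\sigma_0\tau/t_0, \tag{2.5}$$

*and every other arc $j$ satisfies $|\sigma_j-1|\le\max|\delta_{il}^\pm|$.*

**Proof.** The optimality condition for (2.2) is

$$\sum_j\omega_j(\sigma_j/z_j-\bar c_j)e_j=0\quad\text{for every circulation }e. \tag{2.6}$$

Taking for $e$ the clock gives $\sigma_j=1$ on that arc. Thus $d+z(y)$ vanishes on the clock and equals $Zv$ for a unique $v$. This proves (2.3) and gives

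$$\sigma_j=1-(Zv)_j/z_j(y). \tag{2.7}$$

Cancel the common power of $\varepsilon$ in this quotient on the return and escape arcs. Then every $\sigma_j$ is an affine function of $v$ whose coefficients are continuous up to $\varepsilon=0$.

We apply (2.6) to three kinds of cycles. The two arcs of a stage give

$$\frac{\sigma_{\rm heavy}}{z_{\rm heavy}}-\frac1{\kappa_l}=\varepsilon\alpha_{il}^\pm\frac{\sigma_{\rm light}}{z_{\rm light}}. \tag{2.8}$$

Next, follow pipe $(i,\pm)$ along its main and light arcs, and close the cycle with return arc $i$. After division by $\varepsilon$ we get

$$-\frac{t_i^\pm(1+\varepsilon t_i^\pm)+v[t_i^\pm]}{(1+\varepsilon t_i^\pm)^2}+\sum_l\alpha_{il}^\pm\frac{\sigma_{{\rm light},l}}{z_{{\rm light},l}}\pm\varepsilon\,\frac{\sigma_i}{z_i/\varepsilon}=0. \tag{2.9}$$

Finally, the escape arc and return arc $0$ give, after division by $\varepsilon^2$,

$$\frac{\sigma_0}{t_0+\varepsilon\tau}+\frac{\sigma_E}{\tau}=0. \tag{2.10}$$

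Equations (2.8)–(2.10) form a square linear system for $v$ with coefficients continuous up to $\varepsilon=0$. At $\varepsilon=0$ it is triangular in the unknowns $v[\delta_{il}^\pm]$, $v[t_i^\pm]$, $v[\tau]$, and its diagonal entries are nonzero. Hence $v$ and $\sigma$ extend continuously.

It remains to solve the system at $\varepsilon=0$. In a stage with parameters $\kappa$ and $\delta$, (2.8) gives $\sigma_{\rm heavy}=1+\delta$, that is, $v[\delta]=\nu(\delta)$. By (2.7),

$$\sigma_{\rm light}=1-\delta\,\frac{\kappa(1+\delta)}{1-\kappa(1+\delta)},\qquad \frac{\sigma_{\rm light}}{z_{\rm light}}=R(\kappa,\delta).$$

Since $0<\kappa(1+\delta)<\frac38$, we have $|\sigma_{\rm light}-1|\le|\delta|$. On the main arcs, (2.7) gives $\sigma_j=1$. The remaining formulas follow from (2.9), (2.10) and (2.7). □

Two lemmas prepare for Theorem 2. The first is the only place where the full strength of $\lambda_0>\frac23$ is needed.

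**Lemma 1.** *There is a number $\Lambda_0>0$ with the following property. For every sufficiently large multiple $T$ of $s$, there are $T$-periodic sequences $\xi_k$ and $h_k>0$ with $\xi_{k+1}=\xi_k+h_k\nu(\xi_k)$ such that, for $\rho_k=h_k/(1+h_k)$:*

(a) *$\xi_0,\dots,\xi_{T-1}$ are distinct, and $0<|\xi_k|<\frac12$;*

(b) *$1+h_0\nu'(\xi_0)=0$ and $h_s=1$;*

(c) *$\rho_k(1+|\xi_k|)<\lambda_k$ for all $k$;*

(d) *$\Lambda\equiv\prod_{k=0}^{T-1}(1-\rho_k)$ satisfies $\Lambda_0<\Lambda<\frac12$.*

**Proof.** Since $\lambda_0>\frac23$, there is a $\gamma>1$ with $(1+\gamma)/(2+\gamma)<\lambda_0$. Choose $\bar\xi\in(0,\frac12)$ so small that $\bar h=(1+\gamma)/(1-\bar\xi)$ satisfies

$$(1+\bar\xi)\,\bar h/(1+\bar h)<\lambda_0. \tag{2.11}$$

Put $\xi_0=\bar\xi/\gamma^2$ and $\xi_1=\xi_0^2/(1+2\xi_0)$. Let $P$ be the least positive odd integer with $\xi_1^2\gamma^P>\xi_0$. Then $\xi_1^2\gamma^P\le\bar\xi$. None of these numbers depends on $T$.

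For large $T$ and $1\le k<T$, define

$$\xi_{k+1}=\begin{cases}-\xi_k^2&\text{if }k=s,\\ -\gamma\xi_k&\text{if }k=2s,3s,\dots,(P+1)s,\\ \theta\xi_k&\text{otherwise.}\end{cases}$$

Then $\xi_T=\xi_1^2\gamma^P\theta^I$, where $I=T+s-P-3$. Choose $\theta\in(0,1)$ so that $\xi_T=\xi_0$. We have $\theta^I\ge\gamma^{-2}$ and $0<|\xi_k|\le\bar\xi$. The recursion of the lemma holds with

$$h_k=\frac{1-\xi_{k+1}/\xi_k}{1+\xi_k}>0. \tag{2.12}$$

In particular $h_0=1/(1+2\xi_0)$ and $h_s=1$, which is (b).

At the $P+2$ indices $0,s,\dots,(P+1)s$ we have $h_k\le\bar h$ and $\lambda_k=\lambda_0$, so (c) follows from (2.11). At the other indices, of which a period has at most $I$,

$$h_k\le2(1-\theta)\le(4\log\gamma)/I.$$

Thus (c) holds there too when $T$ is large. The same bounds give

$$\Lambda=\prod_k(1+h_k)^{-1}\ge\gamma^{-4}(1+\bar h)^{-P-2}\equiv2\Lambda_0,$$

while $h_s=1$ gives $\Lambda<\frac12$.

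Finally, $\xi_0>\xi_1\ge\xi_s>0>\xi_{s+1}$, with equality only if $s=1$. Keep these terms fixed, move the others slightly so that all terms of a period are distinct, and recompute $h_k$ from (2.12). This preserves (b) and all the strict inequalities. □

**Lemma 2.** *Let $\xi_0,\dots,\xi_{T-1}$ satisfy Lemma* 1(a). *There are rational numbers $\kappa_1,\dots,\kappa_{2T}\in(0,\frac14)$ such that the values and first derivatives of $\sum_l\alpha_lR(\kappa_l,\cdot)$ at these $T$ points can be prescribed arbitrarily by a choice of $\alpha\in\mathbb R^{2T}$.*

**Proof.** Regard

$$R(\kappa,\xi_k)\qquad\text{and}\qquad\frac{\partial R}{\partial\delta}(\kappa,\xi_k)=\frac{-2\kappa\xi_k}{(1-\kappa(1+\xi_k))^3}$$

as rational functions of $\kappa$. Their only pole is $1/(1+\xi_k)$. Because $\xi_k\ne0$, its order is exactly two for the first function and three for the second. Different $k$ give different poles, so the $2T$ functions are linearly independent. They remain independent on the infinite set $\mathbb Q\cap(0,\frac14)$. Hence some $2T$ points of that set give a nonsingular evaluation matrix. □

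If return arc $i(k)$ determines the length of step $k$, then $\rho=\lambda_k/\sigma_{i(k)}$ in (2.3). With $v$ and $\sigma$ taken at $\varepsilon=0$, we are led to the maps

$$\Phi_k(y)=y+h\,v(y),\qquad h=\frac{\lambda_k}{\sigma_{i(k)}(y)-\lambda_k}. \tag{2.13}$$

They are smooth on the part of $U$ where $\sigma_{i(k)}>\lambda_k$. By (2.4) and (2.5), they act on $t_i$ and $\tau$ by

$$t_i\mapsto t_i\,\frac{1-\rho\sigma_i}{1-\rho},\qquad \tau\mapsto\tau\,\frac{1+\rho\sigma_0\tau/t_0}{1-\rho}. \tag{2.14}$$

**Theorem 2.** *There exist a multiple $T$ of $2sM$, rational $\kappa_l\in(0,\frac14)$, positive $\alpha_{il}^\pm$, and a $T$-periodic sequence of compact sets $K_k\subset U$ with nonempty interiors such that, at $\varepsilon=0$ and for all $y\in K_k$,*

$$\sigma_{i(k)}>\lambda_k,\qquad \sigma_{i(k)}>|\sigma_j|\quad\text{for every arc }j\ne i(k), \tag{2.15}$$

*and $\Phi_k(y)\in\operatorname{int}K_{k+1}$.*

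**Proof.** Let $T$ be a multiple of $2sM$ so large that Lemma 1 applies and

$$T\ge s+3,\qquad(3/5)^{T/(2s)}<\Lambda_0,\qquad\Lambda_0^{2/T}>1-\lambda_{\min}. \tag{2.16}$$

Take $\xi_k,h_k,\rho_k,\Lambda$ from Lemma 1 and $\kappa_l$ from Lemma 2.

We first specify the fractions $u_i^k$ by which the return and escape flows are to decrease at step $k$. They will be $T$-periodic and satisfy

$$\prod_{k=0}^{T-1}(1-u_i^k)=\Lambda,\qquad i\in\{0,\dots,M,E\}. \tag{2.17}$$

For $1\le i\le M$, put $u_i^k=\lambda_k$ if $i(k)=i$. Otherwise put $u_i^k=\bar u_i$, where the constant $\bar u_i<1$ is determined by (2.17). Since $\Lambda_0<\Lambda<1$,

$$\Lambda_0^{2/T}<1-\bar u_i<(1-\lambda_{\max})^{-1/(M-1)}.$$

So $|\bar u_i|<\lambda_{\min}$ by (2.1) and (2.16).

For the arcs $0$ and $E$, put $u_0^k=u_E^k=0$ unless $s$ divides $k$. For $0\le j<T/(2s)$, put

$$(u_0^k,u_E^k)=\begin{cases}(-a_j,\ a_j)&\text{if }k=2js,\\[4pt] \Big(\dfrac{a_j(1+a_j)}{1+a_j^2},\ -\dfrac{a_j(1-a_j)}{1+a_j^2}\Big)&\text{if }k=(2j+1)s.\end{cases}$$

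For either arc, these two steps contribute the factor $(1-a_j^2)/(1+a_j^2)$ to (2.17). This factor decreases from $1$ to $\frac35$ as $a_j$ goes from $0$ to $\frac12$. Take $a_0=\frac12$. By Lemma 1(d) and (2.16), the other $a_j$ can be given a common value in $(0,\frac12)$ for which (2.17) holds. Then $|u_0^k|$ and $|u_E^k|$ are at most $\frac35$, and they vanish unless $\lambda_k=\lambda_0$. Altogether,

$$u_{i(k)}^k=\lambda_k,\qquad |u_i^k|<\lambda_k\quad\text{for }i\in\{0,\dots,M,E\},\ i\ne i(k). \tag{2.18}$$

Starting from $t_i^0=\tau^0=1$, define

$$t_i^{k+1}=t_i^k\,\frac{1-u_i^k}{1-\rho_k},\qquad\tau^{k+1}=\tau^k\,\frac{1-u_E^k}{1-\rho_k}.$$

These sequences are positive, and they are $T$-periodic by (2.17). The ratio $\tau^k/t_0^k$ equals $1$ at $k=2js$ and $(1-a_j)/(1+a_j)$ at $k=(2j+1)s$. Therefore

$$u_E^k=-u_0^k\,\tau^k/t_0^k\quad\text{for all }k. \tag{2.19}$$

Write $f_i=\sum_l(\alpha_{il}^+-\alpha_{il}^-)R(\kappa_l,\cdot)$ and $f=(f_0,\dots,f_M)$. Every real number is a difference of two positive ones. So Lemma 2 allows us to prescribe all the vectors $f(\xi_k)$ and $f'(\xi_k)$, $0\le k<T$, using positive $\alpha_{il}^\pm$. We require

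$$f_i(\xi_k)=t_i^k\,(2-u_i^k/\rho_k). \tag{2.20}$$

The derivatives will be chosen in Claim 2.

*Claim 1.* If (2.20) holds, there is a $T$-periodic sequence $y^k\in U$ such that $\Phi_k(y^k)=y^{k+1}$ and (2.15) holds at $y^k$.

*Proof of Claim 1.* Give $y^k$ the coordinates $\delta_{il}^\pm=\xi_k$, $t_i=t_i^k$ and $\tau=\tau^k$. For $t_i^-$, take the periodic solution of the recursion $t_i^-\mapsto(1-h_k)t_i^-+h_kF_i^-$, with $F_i^-$ evaluated at these $\delta$-coordinates. It exists because $h_s=1$.

At $y^k$ we have $F_i=f_i(\xi_k)$. So (2.5), (2.19) and (2.20) give $\rho_k\sigma_i=u_i^k$ for $i\in\{0,\dots,M,E\}$. On every other arc, Theorem 1 and Lemma 1(c) give $\rho_k|\sigma_j|<\lambda_k$. Together with (2.18), this proves (2.15) and shows that $h=h_k$ in (2.13). Now Lemma 1, (2.4) and (2.14) give $\Phi_k(y^k)=y^{k+1}$.

*Claim 2.* Let $J_k$ be the Jacobian of $\Phi_k$ at $y^k$. The vectors $f'(\xi_k)$ can be chosen so that $J_{T-1}\cdots J_0$ is nilpotent.

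*Proof of Claim 2.* The number $h$ in (2.13), and the images of the coordinates $\delta=(\delta_{il}^\pm)$ and $t=(t_i)$, depend only on $(\delta,t)$. Hence the $J_k$ are block triangular, with diagonal blocks for $(\delta,t)$, for $t^-$ and for $\tau$. The block for $t^-$ is $1-h_k$ times the identity, and it vanishes at $k=s$. By (2.14), the block for $\tau$ is

$$\frac{1+2u_0^k\tau^k/t_0^k}{1-\rho_k},$$

which vanishes at $k=0$ because $a_0=\frac12$. It suffices to make the product of the $(\delta,t)$-blocks zero.

Denote first-order variations by dots. At step $k$, each $\delta$-coordinate obeys

$$\dot\delta_{\rm new}=(1+h_k\nu'(\xi_k))\,\dot\delta+\nu(\xi_k)\,\dot h. \tag{2.21}$$

By Lemma 1(b), all these coordinates have the same variation after step $0$, and this remains true afterwards. From now on $\dot\delta$ denotes the common value. For $k\ge1$, put $e=f'(\xi_k)\dot\delta$ and $i=i(k)$. Differentiating (2.13) gives

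$$\dot h=\frac{h_k^2}{\lambda_kt_i^k}\Big(e_i-\frac{f_i(\xi_k)}{t_i^k}\,\dot t_i\Big),\qquad \dot t_{\rm new}=(1-h_k)\dot t+h_ke+(f(\xi_k)-t^k)\,\dot h. \tag{2.22}$$

For this particular $i$, (2.14) reads $t_i\mapsto(1-\lambda_k)(1+h)t_i$. Hence

$$(\dot t_i)_{\rm new}=(1-\lambda_k)\big[(1+h_k)\dot t_i+t_i^k\dot h\big]. \tag{2.23}$$

At step $s$ we have $h_s=1$. Choose

$$f'(\xi_s)=\frac{1+\nu'(\xi_s)}{\nu(\xi_s)}\,(f(\xi_s)-t^s).$$

By (2.21) and (2.22), every variation leaving this step is then a multiple of the single vector

$$(\dot\delta,\dot t)=(\nu(\xi_s),\ f(\xi_s)-t^s).$$

We annihilate this vector in the next two steps. As long as its component $\dot\delta$ is nonzero, the choice of $f'(\xi_k)$ lets us give $e$ any value. Put

$$i=i(s+1),\qquad j=i(s+2)\ne i,\qquad \psi=-\frac{1+h_{s+2}\nu'(\xi_{s+2})}{\nu(\xi_{s+2})}.$$

At step $s+1$, choose $e_i$, and thereby $\dot h$, so that $\dot\delta_{\rm new}=1$. Then choose $e_j$, which does not affect $\dot h$, so that

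$$(\dot t_j)_{\rm new}=-\frac{t_j^{s+2}\,\psi}{1+h_{s+2}}.$$

At step $s+2$, choose $e_j$ so that $\dot h=\psi$. Then (2.21) gives $\dot\delta_{\rm new}=0$, and (2.23) gives $(\dot t_j)_{\rm new}=0$. Choose the other components of $e$ so that the rest of $\dot t_{\rm new}$ vanishes in (2.22). All derivatives not yet specified may be set to zero. Claim 2 is proved.

We now construct the sets $K_k$. By Claim 2 and periodicity, every sufficiently long product of consecutive Jacobians is zero. Thus

$$\|w\|_k=\|w\|+\sum_{l\ge1}2^l\,\|J_{k+l-1}\cdots J_kw\|$$

defines a $T$-periodic sequence of norms, and $\|J_kw\|_{k+1}\le\frac12\|w\|_k$. Let $K_k$ be the closed $\|\cdot\|_k$-ball about $y^k$, with one radius for all $k$. If the radius is small enough, then $K_k\subset U$, (2.15) holds on $K_k$, and $\Phi_k(K_k)\subset\operatorname{int}K_{k+1}$. □

So far the cycle formed by the escape arc and return arc $0$ has zero cost. The strict inclusions of Theorem 2 leave room to make that cost negative and to bound the feasible set.

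**Theorem 3.** *Let $\{\lambda_k\}\subset(0,1)$ be periodic with a term above $\frac23$, and let $\chi>0$. There is a series-parallel network problem* (LP) *with integer data and a bounded feasible set, satisfying assumptions* 1–3, *that has a nonoptimal vertex $\bar x$, a relatively open neighborhood $V$ of the analytic center, and a tolerance $\eta>0$ with the following properties.*

(i) *Start Algorithm* 1.1 *at any point of $V$, with either choice of $\phi$. Use any cost vectors with $\|g^k-c\|\le\eta$ and any stepsizes $\lambda_k'$ with $|\lambda_k'-\lambda_k|\le\eta$. Then all iterates are defined, and they converge to $\bar x$.*

(ii) *Every $x\in V$ satisfies $c^{\mathrm T}x-c^{\mathrm T}\bar x\le\chi\,(c^{\mathrm T}\bar x-c^*)$.*

Part (ii) says that the progress made in the whole run can be an arbitrarily small fraction of the gap that remains.

**Proof.** Take the data of Theorem 2. By Theorem 1 and compactness, we can replace the $\alpha_{il}^\pm$ by nearby positive rationals and fix a small rational $\varepsilon>0$ so that the following holds for all $k$ and $y\in K_k$. The flow $z(y)$ is positive, (2.15) is valid, and by (2.3)

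$$z(y)+\lambda_kd/\sigma_{i(k)}=\zeta'z(y')\quad\text{with}\quad y'\in\operatorname{int}K_{k+1},\quad0<\zeta'<1.$$

The weights are now rational. Let $L_j$ be positive integers proportional to them.

More generally, let $d$ be the circulation that minimizes

$$\sum_j\Big(\tilde g_jd_j+L_j(1+\pi_j)\frac{d_j^2}{2z_j(y)^2}\Big), \tag{2.24}$$

and again put $\sigma_j=-d_j/z_j(y)$. This solution is continuous in $(y,\tilde g,\pi)$. It agrees with the previous one when $\tilde g_j=L_j\bar c_j$ and $\pi=0$. By compactness there are a rational $\eta_1\in(0,1-\lambda_{\max})$ and a number $\bar\zeta<1$ such that the conditions

$$y\in K_k,\qquad|\tilde g_j-L_j\bar c_j|\le\eta_1,\qquad0\le\pi_j\le\eta_1,\qquad|\lambda'-\lambda_k|\le\eta_1 \tag{2.25}$$

imply (2.15) and

$$z(y)+\lambda'd/\sigma_{i(k)}=\zeta'z(y')\quad\text{with}\quad y'\in K_{k+1},\quad0<\zeta'\le\bar\zeta. \tag{2.26}$$

*The network.* Fix a rational point $y^*\in\operatorname{int}K_{k_0}$ and put $z^*=z(y^*)$. For a large integer $W$, let $C_j=(W+1)z_j^*$. Replace each arc $j$ of $G$ by a new node with demand $C_j$ and two directed paths into that node:

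- a *forward path* of $L_j$ arcs, starting at the tail of $j$;
- a *slack path* of $WL_j$ arcs, starting at the head of $j$.

Add $C_j$ to the supply at the head of $j$. The slack arcs have cost zero. Each forward arc has cost $\bar c_j$, except that the forward arcs of the escape arc have cost $-\eta_1/(2L_E)$. This defines (LP).

As an undirected graph, the network is a subdivision of $G$. The graph $G$ consists of series-parallel blocks joined at $o$, so the network is connected and series-parallel. Its feasible flows correspond exactly to the circulations $z$ of $G$ with $0\le z\le C$: the forward path of $j$ carries $z_j$, and the slack path carries $C_j-z_j$. In particular, the feasible set is bounded. The sum of the logarithms of all arc flows is

$$\sum_jL_j\big[\log z_j+W\log(C_j-z_j)\big].$$

Each term is maximized at $z_j=z_j^*$, so $z^*$ is the analytic center.

Let $\bar x$ be the vertex given by $z=0$. Its cost is zero. Sending $\min(C_0,C_E)$ units around the escape arc and return arc $0$ shows that

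$$c^*\le-\tfrac12\eta_1(W+1)\min(z_0^*,z_E^*)<0. \tag{2.27}$$

Thus $\bar x$ is not optimal, and assumptions 1–3 hold.

*The iterates.* Consider the circulations $z=\zeta z(y)$ with $0<\zeta\le2$ and $y\in K_k$ for some $k$. They form a bounded set independent of $W$. For large $W$, all of them satisfy

$$z_j\le\tfrac12C_j,\qquad\pi_j\equiv\frac{Wz_j^2}{(C_j-z_j)^2}\le\eta_1.$$

Suppose that $x^k$ corresponds to such a $z$, with $y\in K_k$. Let $\tilde g_j$ be the sum of $g^k$ over the forward path of $j$ minus its sum over the slack path. If $\eta$ is small enough, (2.25) holds with $\lambda'=\lambda_k'$.

In terms of circulations, (SP) is (2.24) with $z(y)$ replaced by $\zeta z(y)$. Its solution is therefore $\zeta^2d$. The components of $X_kr^k$ are $\zeta\sigma_j$ on the forward path of $j$ and $-\zeta\sigma_jz_j/(C_j-z_j)$ on its slack path. By (2.15) and $z_j\le\frac12C_j$, both choices of $\phi$ give

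$$\phi(X_kr^k)=\zeta\sigma_{i(k)}>0.$$

By (2.26), the next iterate corresponds to $\zeta\zeta'z(y')$, where $y'\in K_{k+1}$ and $0<\zeta'\le\bar\zeta$.

Let $V$ correspond to $\{\zeta z(y):0<\zeta<2,\ y\in\operatorname{int}K_{k_0}\}$. This is a relatively open neighborhood of the analytic center. By induction, the circulations generated from any point of $V$ tend to zero geometrically, which proves (i).

The cost on $V$ is bounded independently of $W$, so (2.27) gives (ii) for large $W$. Finally, $b$ and $c$ are rational. Multiplying them by positive integers makes them integral and only rescales the iterates and the tolerance. □

**Corollary 1.** *Consider Algorithm* 1.1 *with $g^k=c$, $\phi(u)=\max_ju_j$ and a constant stepsize $\lambda\in(0,1)$. It converges to an optimal solution from every positive feasible point of every problem satisfying assumptions* 1–3 *if and only if $\lambda\le\frac23$. The threshold is the same if only bounded series-parallel network problems, started at their analytic centers, are considered.*

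**Proof.** Tsuchiya and Muramatsu [13] prove that, under assumptions 1–3 and for constant $\lambda\le\frac23$, these iterates converge to a relative interior point of the optimal face. Theorem 3 gives the converse in both cases. □

For a convex quadratic objective $q$, the interior ellipsoid algorithm [9, 15] sets $x^{k+1}=x^k+w$. Here $w$ minimizes $q(x^k+w)$ subject to $Aw=0$ and $\|X_k^{-1}w\|\le\beta$. By its *long-step form* we mean that the radius $\beta$, which may exceed one, is chosen at each iteration so that $\phi(-X_k^{-1}w)=\lambda_k$.

**Corollary 2.** *In the setting of Theorem* 3, *let $q(x)=c^{\mathrm T}x+\frac12\vartheta\|x-\bar x\|^2$ with $\vartheta>0$ sufficiently small. From every point of $V$, the long-step interior ellipsoid algorithm is well defined and converges to $\bar x$, which does not minimize $q$ on the feasible set.*

**Proof.** Choose $\vartheta$ so that, throughout the feasible set, $\nabla q$ is within $\eta$ of $c$ and lies outside the range of $A^{\mathrm T}$. The solution $w(\beta)$ is unique and continuous in $\beta$, and $w(0)=0$. For $\beta>0$ it satisfies

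$$\nabla q(x^k+w)-A^{\mathrm T}p+\mu X_k^{-2}w=0,\qquad Aw=0,\qquad\mu\ge0.$$

Whenever $x^k+w$ is feasible, we must have $\mu>0$ and hence $\|X_k^{-1}w\|=\beta$. Since the feasible set is bounded, $x^k+w(\beta)$ is infeasible for large $\beta$. By continuity, some radius gives $\phi(-X_k^{-1}w)=\lambda_k$.

For any such radius the new point is positive, and the displayed equations give (1.1) with $g^k=\nabla q(x^{k+1})$. So Theorem 3(i) applies. The limit $\bar x$ does not minimize $q$, because $\nabla q(\bar x)=c$ and $\bar x$ does not solve (LP). □

**Remark.** The network of Theorem 3 is planar, so its circulations are the potential differences of the dual digraph. Its feasible points are therefore the slack vectors of the dual of another minimum-cost flow problem. Dual affine scaling, the variant implemented for networks by Resende and Veiga [7], is Algorithm 1.1 applied to the slacks. Thus that variant can also fail on networks for every $\lambda\in(\frac23,1)$.

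## 3. Conclusions and final remarks

The value $\frac23$ was known to be the limit for convergence of the dual estimates [4, 13]. We have shown that it is also the limit for optimality of the primal iterates. Above it, the guarantee is not restored by network structure, by starting at the analytic center, by a periodic pattern of shorter steps, or by sufficiently small random perturbations. The examples also show that the error term in the ergodic analysis of [9, 11] is a real obstruction for long steps. By (2.19), the first-order terms of (1.2) cancel around the escape cycle on the limiting orbit, and the flows on that cycle shrink through the second-order terms alone.

We have not estimated the size of the examples. By Saigal's bound [8], the number of variables in any family of counterexamples must tend to infinity as $\lambda$ decreases to $\frac23$, and it would be interesting to find the true rate of growth. Our argument also does not cover stepsizes that are chosen adaptively, or drawn at random from a wide interval.
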